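\documentclass[11pt]{article}
\usepackage{fullpage,amssymb,amsmath,latexsym}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{proposition}[theorem]{\bf Proposition}
\newcommand{\OPT}{{\rm OPT}}
\newcommand{\rhs}{{\rm rhs}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\calE}{{\cal E}}
\newcommand{\calH}{{\cal H}}
\newcommand{\calL}{{\cal L}}
\newcommand{\proof}{\par\noindent{\it Proof: }}
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newcommand{\claim}[1]{\par\medskip\noindent{\sc Claim #1: }}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1 }}

\title{On the Approximation Threshold of $k$-Anonymization\\ with a Fixed Number of Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-anonymization problem, we must suppress as few cells of a table as possible so that every resulting row occurs at least $k$ times. The problem is known to be MAXSNP-hard when the number of columns $m$ and the parameter $k$ are both constants, with an explicit inapproximability factor of $\frac{6238}{6237}$. We determine its approximability up to lower order terms, over unbounded alphabets and assuming ${\rm NP}\not\subseteq{\rm BPP}$. Let $q=\min(m,k)$. For all fixed $m$ and $k$ with $q$ sufficiently large, achieving the ratio $\ln q-O(\ln\ln q)$ is NP-hard under randomized reductions. The reduction is deterministic when $k$ exceeds a certain quasi-polynomial function of $m$. Conversely, for every fixed $m$ we give a polynomial time algorithm with ratio $\ln q+O((\ln q)^{2/3})$.
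\end{abstract}

\section{Introduction}
Deleting names from a table of personal records does not make it safe to publish, since the remaining attributes often single out a person. Samarati and Sweeney~\cite{SS,Swe} proposed that each published record be indistinguishable from $k-1$ others. When this is enforced by replacing cells with ``$*$'', and the number of replaced cells is to be minimized, we obtain the {\em $k$-anonymization} problem. Tables in applications have many rows and few columns, so we treat the number of columns $m$ as a constant.

\step{Example:}
Let $k=2$ and take the rows $\langle a,b,c\rangle$, $\langle a,b,d\rangle$, $\langle e,f,d\rangle$ and $\langle e,g,d\rangle$. Publishing $\langle a,b,*\rangle$ twice and $\langle e,*,d\rangle$ twice costs $4$. This is optimal, because the four rows are distinct and each must lose a cell.

\step{Known and New Results:}

Meyerson and Williams~\cite{MW} showed that the problem is NP-hard. For a constant number of columns, approximation schemes were ruled out by Bonizzoni et al.~\cite{BDD} ($m=8$, $k=4$), Blocki and Williams~\cite{BW} ($m=27$, $k=3$), Bonizzoni et al.~\cite{BDDP} ($m=3$, $k=3$), and Chakaravarthy, Pandit and Sabharwal~\cite{CPS} ($m=3$, $k=7$). The last paper, which is our starting point, obtains the explicit factor $\frac{6238}{6237}$. We know of no published lower bound that grows with $m$ or $k$.

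The known approximation ratios are $O(k)$, by Aggarwal et al.~\cite{Agg}; $m$, by Liang and Yuan~\cite{LY}; and $O(\log k)$, by Park and Shim~\cite{PS} and Gionis and Tassa~\cite{GT}. The last two algorithms take polynomial time for $m=O(\log n)$ and for constant $k$, respectively. It was asked in~\cite{CPS} whether one constant ratio can be achieved for all constant $m$, and whether $O(\log k)$ can be improved when $m=O(\log n)$.

We show that, for fixed $m$ and $k$ and an unbounded alphabet, the best ratio achievable in polynomial time is
\[
(1+o(1))\ln\min(m,k)\qquad\mbox{as }\min(m,k)\to\infty,
\]
unless ${\rm NP}\subseteq{\rm BPP}$. If $k\ge\exp((\ln m)^C)$ for a suitable constant $C$, or if $k$ is part of the input, the threshold is $(1+o(1))\ln m$ assuming only ${\rm P}\ne{\rm NP}$. Under these assumptions, both questions have negative answers. Our bounds are asymptotic, and do not improve the factor for the particular pair $m=3$, $k=7$.

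For a large gap, intended clusters must agree on almost all columns, and suppressing many columns must bring together only a few of them. The main step of the hardness proof builds a hard constraint graph with this behavior inside a Hamming space of constant dimension. The second step makes the number of suppressed columns proportional to the number of sets used in a set cover instance. The algorithm rounds the facility location formulation suggested in~\cite{CPS}. It avoids the factor of two that is lost in~\cite{MW} when a cover is converted into a partition.

\section{Problem Definition}
The input consists of a table $T$ with $n$ rows and $m$ columns, over an arbitrary alphabet, and an integer $k\le n$. A column is {\em bad} for a set of rows $Q$ if it is not constant on $Q$; let $a(Q)$ be the number of bad columns. A solution partitions the rows into {\em clusters} of size at least $k$, and its cost is $\sum_Q|Q|\,a(Q)$. The minimum cost is $\OPT$.

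A {\em pattern} is a string in which some entries may be stars. It {\em matches} the strings that agree with it outside the stars. We write $|p|$ for the number of stars of $p$, and $\|{\cal F}\|=\sum_{p\in{\cal F}}|p|$ for a family of patterns. A cluster $Q$ is published as a pattern with $a(Q)$ stars. Following~\cite{CPS}, a {\em special symbol} is a symbol that occurs only once in the table. For $k\ge2$, no published pattern contains one.

\section{Hardness Results with a Constant Number of Columns}

\begin{theorem}
\label{thm:hard}
There is an absolute constant $C$ such that, for all fixed $m$ and $k$ with $q=\min(m,k)\ge C$, approximating $k$-anonymization on $m$ columns within $\ln q-C\ln\ln q$ is NP-hard under randomized reductions with bounded error. If $k\ge\exp((\ln m)^C)$, it is NP-hard under deterministic reductions.
\end{theorem}

Throughout the proof, $t$ is a sufficiently large fixed integer, and ``polylog'' means $(\log t)^{O(1)}$. Objects that depend only on $t$ can be found by exhaustive search. A {\em location} is a string of length $2t$. A pattern is {\em cheap} if it has at most $t$ stars.

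\subsection{Tools}
We use the following known results.
\begin{description}
\item[(T1)] For every $\zeta_0>0$, given equations $x+y+z=b$ over $\F$, it is NP-hard to tell whether a $1-\zeta_0$ fraction can be satisfied or at most a $5/8$ fraction can~\cite{Has}.
\item[(T2)] If a two-prover game has value at most $1-\eta$, its $r$-fold parallel repetition has value at most $2^{-\gamma r}$. Here $\gamma>0$ depends only on $\eta>0$ and the number of possible answers~\cite{Raz}.
\item[(T3)] A circuit can be converted in polynomial time into a 3CNF formula, on its inputs and auxiliary variables, with two properties. Every accepted input extends to a satisfying assignment. If an input has relative distance at least $1/16$ from all accepted inputs, every extension violates an $\Omega(1)$ fraction of the clauses~\cite{BGHSV,DR}.
\item[(T4)] For an absolute constant $d_0$ and every $n$, one can construct in polynomial time permutations $\tau_1,\dots,\tau_{d_0}$ of $[n]$ with $\sum_d|\tau_d(S)\setminus S|\ge|S|$ whenever $|S|\le n/2$. These are constant degree expanders, which we use as in~\cite{PY}.
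\item[(T5)] For every $d\ge3$, there is a $d$-regular graph of girth greater than $t$ on $d^{O(t)}$ vertices~\cite{ES}.
\end{description}

We also need two simple facts. The first is a variant of centered colorings of bounded degree graphs~\cite{DFMS}. The second concerns mod 2 homology covers, whose use for metric embeddings we take from Arzhantseva, Guentner and \v{S}pakula~\cite{AGS}.

\claim{1}
In a finite graph of maximum degree at most $\Delta$, the vertices can be given nonempty sets $\sigma(v)\subseteq[2t]$ of size at most $\lceil\log_2 64\Delta\rceil$, so that the sets of any $t$ vertices inducing a connected subgraph cover more than $t$ elements.
\proof
Let each vertex draw $\lceil\log_2 64\Delta\rceil$ independent uniform elements. A given connected set fails with probability at most $4^t(64\Delta)^{-t}$, and it meets at most $t(e\Delta)^t$ connected sets of size $t$. As $et(e/16)^t\le1$, the Lov\'asz Local Lemma applies.
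\qed

For a finite graph $H$, let $\widehat H$ have the vertices $(s,z)$, where $s\in V(H)$ and $z\in\F^{E(H)}$. For every edge $e=ss'$, join $(s,z)$ to $(s',z+e)$. This is a covering graph of $H$. We call $z$ the {\em chain} of the vertex, and $\partial z+s\in\F^{V(H)}$ its {\em signature}, where $\partial z$ is the set of vertices of odd degree in $z$. Adjacent vertices have equal signatures.

\claim{2}
(a) The girth of $\widehat H$ is at least twice that of $H$. (b) Suppose $(s,z)$ and $(s',z')$ have equal signatures, and $z,z'$ agree outside a forest $F$. Then $z+z'$ is the path in $F$ from $s$ to $s'$ (empty if $s=s'$).
\proof
A cycle of $\widehat H$ projects to a closed non-backtracking walk that uses each edge an even number of times. The edges used contain a cycle, which gives (a). In (b), $z+z'$ is a subset of a forest with boundary $s+s'$.
\qed

\subsection{A Constraint Graph in Hamming Space}

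\begin{proposition}
\label{prop:graph}
Fix $\zeta>0$. Consider $2t^4$-regular graphs $X$ whose vertices take labels of $O(t^2)$ bits, and whose edges carry constraints given by circuits of size $t^{O(1)}$. Suppose that each vertex has a location, such that
\begin{enumerate}
\item[(i)] the locations of adjacent vertices differ in $O(\log t)$ columns, and
\item[(ii)] every cheap pattern matches the locations of at most $t$ vertices.
\end{enumerate}
It is NP-hard to distinguish the {\em yes} case, where some labeling violates at most a $\zeta$ fraction of the edges, from the {\em no} case, where every labeling violates more than a $1/40$ fraction.
\end{proposition}
\proof
We reduce from (T1), with $\zeta_0$ chosen below.

\step{A game.}
Let $J=\F^2$, with elements named $0,1,2,3$. Introduce a variable $o$ and three copies $x^1,x^2,x^3$ of each variable $x$. Replace $x+y+z=b$ by $o+x^1+y^2+z^3=b$ and the two equations obtained by rotating $x,y,z$. Call the new system $\calE$. Each $E\in\calE$ has the form $\sum_{j\in J}x_j(E)=\rhs(E)$, and different values of $j$ use disjoint sets of variables.

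If all three new equations hold, the values $o+x^1+x^2+x^3$ satisfy the old one. So in the no case every assignment violates at least $1/8$ of $\calE$. In the yes case some assignment violates at most a $\zeta_0$ fraction.

For each $j$, group the equations according to $x_j(E)$ and apply (T4) within each group. This gives $d_0$ permutations of $\calE$ that preserve $x_j$. Pad this list with identity maps, so that it is indexed by an $\F$-vector space $D$ of constant size and more than half of its entries are identities. We obtain permutations $\pi_{j,d}$ indexed by $\Lambda=J\times D$.

In the game, $E\in\calE$ and $\alpha,\beta\in\Lambda$ are uniform and independent. Alice receives $(E,\beta)$ and Bob receives $(\pi_{\alpha+\beta}E,\alpha)$. Each returns four bits indexed by $J$. They win if Alice's bits sum to $\rhs(E)$ and the answers agree in bit $j$, where $\alpha+\beta=(j,d)$.

\claim{3}
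In the no case, the game has value $1-\Omega(1)$.
\proof
Suppose the players lose with probability $\eta$. Write $\approx$ for equality outside an $O(\eta)$ fraction of $\calE$. Fix $j$. Let $F_d(E)$ be bit $j$ of Alice's answer to $(E,(0,d))$, and let $G_d(E)$ be bit $j$ of Bob's answer to $(E,(j,d))$. Since $|\Lambda|$ is a constant, $F_d\approx G_{d'}\circ\pi_{j,d+d'}$ for all $d,d'$.

For every $d$, some $d'$ makes both $\pi_{j,d'}$ and $\pi_{j,d+d'}$ identities, so $F_d\approx G_{d'}\approx F_0$. Also, for every $d'$, we have $G_{d'}\approx F_d$ for some $d$. Hence $F_0\approx F_0\circ\pi_{j,d}$ for all $d$. By (T4), $F_0$ agrees with a function of $x_j(E)$ outside an $O(\eta)$ fraction.

The four functions so obtained form an assignment that agrees with Alice's answer to $(E,0)$ outside an $O(\eta)$ fraction. It therefore violates an $O(\eta)$ fraction of $\calE$, and so $\eta=\Omega(1)$.
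\qed

By (T2), for some $R=O(t^2)$ the $R$-fold game has value at most $2^{-5t^2}$ in the no case. Let $A=\Lambda^R$. For $a\in A$, let $\pi_a$ act on $\calE^R$ coordinatewise, and let $a[i]$ be the $J$-component of the $i$th coordinate of $a$.

\step{The graph.}
Let $\Delta=t^4$. Choose $a_1,\dots,a_\Delta\in A$ so that every nontrivial character of $A$ has average $O(1/t)$ on this list, in absolute value. A random list works, by Hoeffding's inequality and $|A|=2^{O(t^2)}$. By Fourier inversion,
\begin{equation}
\label{eq:flat}
\mbox{a sum of $t^2$ random entries of the list takes each value with probability at most $2/|A|$.}
\end{equation}

By (T5) and a bipartite double cover, there is a bipartite $2\Delta$-regular graph $K$ of girth greater than $t$ on $t^{O(t)}$ vertices. Split it into perfect matchings, $\Delta$ {\em red} and $\Delta$ {\em blue}. Edges of the $i$th blue matching have {\em value} $a_i$. Colors and values are inherited by covering graphs.

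A {\em track} is an undirected path of $t$ red edges of $K$. Designate one of its endpoints as the start and the other as the finish. Each track has its own $t+1$ named {\em tokens}. A {\em placement} puts the tokens of every track bijectively on the vertices of that track. A token is {\em resting} if it is at the start or the finish.

Let $H$ be the following cover of $K$. Its vertices are pairs consisting of a vertex of $K$ and a placement. Crossing a red edge $e$ exchanges the two tokens at the ends of $e$, on every track that contains $e$. Crossing a blue edge keeps the placement.

For a chain $z\in\F^{E(H)}$, the {\em counter} $\lambda_\kappa(z)\in A$ of a token $\kappa$ is the sum of the values of those blue edges of $z$ at which $\kappa$ is resting. It is linear in $z$.

A vertex of $X$ consists of a vertex $(s,z)$ of $\widehat H$ and, for every token $\kappa$, two tuples $E_\kappa,E'_\kappa\in\calE^R$ with
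\[
E'_\kappa=\pi_{\lambda_\kappa(z)}E_\kappa .
\]
The {\em active tuple} of a resting token is $E_\kappa$ at the start and $E'_\kappa$ at the finish. The edges of $X$ lift those of $\widehat H$. Along a red edge, all tuples are kept. Along a blue edge, each resting token keeps its active tuple and recomputes the other from its new counter, and the remaining tokens keep both tuples. These moves are involutions, so $X$ is a cover of $K$. Its size is polynomial in $|\calE|$, because $t$ is fixed.

\step{The constraints.}
A label consists of bits $y_{i,j}$ for $i\in[R]$ and $j\in J$. The {\em parity test} at a vertex requires, for every $i$, that $\sum_jy_{i,j}$ equal the sum of the right hand sides of the $i$th equations of all active tuples. An edge with endpoint labels $y,y'$ requires both parity tests and, for all $i$ and $j$,
\[
y'_{i,0}=y_{i,0}\ \mbox{ if it is red},\qquad
y'_{i,j}=y_{i,j+a[i]}\ \mbox{ if it is blue with value $a$}.
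\]

\step{The locations.}
Apply Claim 1 to the line graph of $K$, obtaining sets $\sigma(e)$ of size $O(\log t)$. At a vertex of $X$, the {\em record} of an edge $e$ of $K$ lists the entries of $z$ on the edges above $e$. For every token $\kappa$ whose track contains $e$, it also lists $E_\kappa$ if the token is on the start side of $e$, and $E'_\kappa$ otherwise. Column $j$ of the location is a single symbol, which encodes the signature and the records of all $e$ with $j\in\sigma(e)$.

\claim{4}
Properties (i) and (ii) hold.
\proof
A move above $e$ changes only the record of $e$. Indeed, a red move takes no token across another edge, and a resting token shows only its active tuple in the records. This gives (i).

Given a cheap pattern, let $F$ consist of the edges $e$ for which all of $\sigma(e)$ is starred. Each component of $F$ has fewer than $t$ edges. So $F$ is a forest that contains no track, and its preimage in $H$ is a forest whose trees have at most $t$ vertices. All matched vertices share their signature and their records outside $F$. By Claim 2, at most $t$ pairs $(s,z)$ occur among them. Given $(s,z)$, the record of a track edge outside $F$ reveals one tuple of each token of that track, and the counter determines the other.
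\qed

\claim{5}
In the yes case, some labeling violates at most a $\zeta$ fraction of the edges.
\proof
Fix the good assignment, and identify variables with their values. Let $y_{i,j}$ be the sum of the following contributions, one for each token, where $\lambda$ denotes the token's counter.
\begin{itemize}
\item A resting token contributes $x_{j+\lambda[i]}$ of the $i$th equation of its active tuple.
\item Any other token contributes $x_{\lambda[i]}$ of the $i$th equation of $E_\kappa$, for all four $j$.
\end{itemize}
The $i$th equations of $E_\kappa$ and $E'_\kappa$ share the variable $x_{\lambda[i]}$. So every token contributes this variable to $y_{i,0}$, wherever it is placed, and the red equalities hold. A blue move shifts the contributions of the resting tokens by $a[i]$, and the other contributions do not depend on $j$. So the blue equalities hold.

Tokens that are not resting cancel in the parity test. Hence the test fails only if some active tuple contains a violated equation. At a random vertex each active tuple is uniform, and the number of tokens depends only on $t$. It suffices to take $\zeta_0$ small in terms of $t$ and $\zeta$.
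\qed

\claim{6}
In the no case, every labeling violates more than $1/40$ of the edges.
\proof
Suppose that some labeling does not. Choose a uniform track and a uniform vertex of $X$ above its start, and follow the track. From the first and last vertices of this red walk, take independent random blue walks $B^-$ and $B^+$ of $t^2$ steps each. We call the outcome a {\em success} if all edges of the three walks are satisfied, and we bound its probability in two ways.

Consider a $\Delta$-regular graph in which an $\eta$ fraction of the edges is marked. Repeatedly delete a vertex that has fewer than $\Delta/4$ remaining unmarked edges. If $\nu$ vertices are deleted, they meet at least $\nu\Delta/2$ edges, of which at most $\nu\Delta/4$ are unmarked. So at most a $2\eta$ fraction of the vertices is deleted.

Apply this to the blue graph, marking the violated edges; at most $1/10$ of the vertices are deleted. Next apply it to the red graph, marking the edges that are violated or meet one of those vertices. Here $\eta\le1/20+2/10$, so at least half of the vertices survive, and they also survived the first process. Up to direction, our red walk is a uniform non-backtracking red walk of length $t$. Keeping each walk among the survivors for its color, we get
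\begin{equation}
\label{eq:survive}
\Pr[\mbox{success}]\ge\tfrac12\,5^{-t}\,4^{-2t^2}.
\end{equation}

For the upper bound, fix the track and the initial placement. Also fix two vertices of $K$, and count only the successes in which $B^-$ and $B^+$ end above them. The token $\kappa$ at the start of the chosen track travels to its finish. No other token crosses all $t$ edges of its own track. So every other token has a tuple that stays constant along all three walks, and that is active whenever the token rests during a blue walk.

Let $z$ be the chain at the beginning of the red walk. Let $z^-$, $z^{\rm red}$ and $z^+$ be the edge sets, mod 2, of the three walks in $H$, and put $z_0=z+z^-+z^+$. Then $z_0$, the constant tuples and $E=E_\kappa$ (taken on the red walk) are uniform, independent, and independent of $(B^-,B^+)$. Fix $z_0$ and the constant tuples.

Let $\alpha$ be the sum of the values along $B^-$. Put $\lambda_0=\lambda_\kappa(z_0)$, and let $\beta$ be $\lambda_0$ plus the sum of the values along $B^+$. The counter of $\kappa$ on the red walk is $\alpha+\beta$, so its other tuple there is $E'=\pi_{\alpha+\beta}E$. Now observe the following.
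\begin{itemize}
\item The far end of $B^-$ has chain $z_0+z^+$. This vertex of $X$ is determined by $E$ and $B^+$.
\item The far end of $B^+$ has chain $z_0+z^{\rm red}+z^-$. This vertex is determined by $E'$ and $B^-$.
\end{itemize}

This yields strategies for the $R$-fold game. Given $(E,\beta)$, Alice samples $B^+$ conditioned on $\beta$ and on its prescribed end in $K$. She reads the label $y^-$ of the first vertex above, and her answer bit $(i,j)$ is $y^-_{i,j+\beta[i]}$. Given $(E',\alpha)$, Bob likewise samples $B^-$, reads the label $y^+$ of the second vertex, and answers $y^+_{i,j+\alpha[i]+\lambda_0[i]}$. A player for whom no such walk exists answers arbitrarily. Finally, both add to bit $(i,0)$ the contribution of the tokens other than $\kappa$ to the $i$th parity test on $B^-$. This contribution is determined by the fixed data.

On a success, Alice's parities are correct. Moreover, for $j=(\alpha+\beta)[i]$, both players have read the bit $y_{i,0}$ that is preserved along the red walk. So they win. By (\ref{eq:flat}), each pair $(\alpha,\beta)$ has probability at most $4/|A|^2$ in our experiment, as against $1/|A|^2$ in the game. Summing over the two prescribed vertices of $K$ gives
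\[
\Pr[\mbox{success}]\le4\,|V(K)|^2\,2^{-5t^2}.
\]
As $|V(K)|=t^{O(t)}$, this contradicts (\ref{eq:survive}).
\qed

Claims 4, 5 and 6 prove the proposition.
\qed

\subsection{A Set System}
We next apply standard composition, followed by a set cover reduction of the kind due to Lund and Yannakakis~\cite{LuY} and Feige~\cite{Fei}. The only new point is to keep track of locations. Let $g=\lceil\ln t\rceil+2$.

\begin{proposition}
\label{prop:sets}
There are numbers $f\le{\rm polylog}$ and $s,Z\le\exp({\rm polylog})$ for which the following holds. Consider a universe $U$ whose elements have locations, and a family of $s$-element subsets, such that:
\begin{enumerate}
\item[(i)] the family is divided into $f$ classes of pairwise disjoint sets, and each set meets polylog many sets;
\item[(ii)] the elements of a set have at most $f$ locations, which agree outside polylog many columns;
\item[(iii)] a cheap pattern matches at most $Zs$ elements, and at most $Z$ sets contain a matched element.
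\end{enumerate}
It is NP-hard to distinguish the following two cases.

\noindent{\em Yes:} some pairwise disjoint sets cover all but a $t^{-2}$ fraction of $U$.

\noindent{\em No:} for $0\le L\le\ln t$, every random subfamily of expected size at most $L|U|/s$ leaves an expected fraction of at least $e^{-L}/(15g)$ of $U$ uncovered.
\end{proposition}
\proof
Start from Proposition~\ref{prop:graph} with $\zeta=t^{-3}$. Encode the labels by a binary linear code of constant rate and relative distance at least $1/4$, and create a variable for each code bit of each vertex. For each edge, apply (T3) to the circuit that accepts the encodings of satisfying pairs of labels. Repeat the formulas so that their sizes agree within a factor of two. A code bit gets the location of its vertex, and an auxiliary variable gets that of one end of its edge.

In the yes case, some assignment violates at most a $2\zeta$ fraction of the clauses. In the no case, decode each vertex to a nearest codeword. On every violated edge the input is at distance at least $1/16$ from all accepted inputs, so an $\Omega(1)$ fraction of the clauses fails.

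Now give each occurrence of a variable its own copy, with the same location. Join the copies by the equalities $v=\tau_d(v)$ from (T4), each written as a constraint with the three slots $(v,\tau_dv,\tau_dv)$. The number of copies that disagree with their majority is at most the number of violated equalities, so the gap remains $\Omega(1)$. Every variable now fills exactly $d_1=1+3d_0$ slots. A cheap pattern matches at most $B=t^{O(1)}$ variables.

Consider the game in which one prover gives a satisfying assignment to a random constraint, the other gives a value to the variable in a random slot, and the two must agree. By (T2), for some $r=O(\log g)$, its $r$-fold repetition has value at most $1/(2g^7)$ in the no case.

An element of $U$ is a tuple $(w,o_1,\dots,o_g,\chi)$. Here $w$ is an $r$-tuple of variables, each $o_i\in[d_1]^r$ selects a slot for each variable of $w$, and $\chi:\{0,1\}^r\to[g]$. Thus $o_i$ determines an $r$-tuple of constraints $\Gamma_i$. Column $j$ of the element's location lists column $j$ of the locations of the variables in $w$.

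For each $i\in[g]$, each $r$-tuple $\Gamma$ of constraints, and each tuple $b\in\{0,1\}^{3r}$ of satisfying assignments to them, there is a set
\[
S(i,\Gamma,b)=\{(w,o_1,\dots,o_g,\chi):\ \Gamma_i=\Gamma,\ \chi(b|_w)=i\}.
\]
Its class is $(i,b)$, so $f=g8^r$. Its size is $s=3^rd_1^{r(g-1)}g^{2^r-1}$, and $|U|/s$ equals $g$ times the number of tuples $\Gamma$. A set involves at most $3^r$ tuples $w$. A tuple $w$ occurs in at most $fd_1^r$ sets and at most $fd_1^rs$ elements. This proves (i)--(iii), with $Z=f(d_1B)^r$.

In the yes case, take every set whose $b$ comes from the good assignment. These sets are disjoint, since the value of $\chi$ on the assignment to $w$ singles out one $i$. They miss at most a $2r\zeta\le t^{-2}$ fraction of $U$.

In the no case, draw the subfamily and an independent uniform element. Let the $i$th {\em list} consist of those $b$ for which $S(i,\Gamma_i,b)$ is chosen. The expected total length of the lists is at most $Lg$. So, with probability at least $1/(L+1)\ge1/g$, it is at most $(L+1)g\le g^2$.

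Given two indices, the provers can answer with random entries of the corresponding lists, the second prover sampling his own slots. Hence the probability that the total length is at most $g^2$, and that two different lists contain entries agreeing on $w$, is at most $g^2\cdot g^4/(2g^7)=1/(2g)$. If the total length is at most $(L+1)g$ and there is no such agreement, a random $\chi$ leaves the element uncovered with probability at least $(1-1/g)^{(L+1)g}\ge e^{-L-2}$. Finally, $2e^2<15$.
\qed

\subsection{The Table}
Take an instance of Proposition~\ref{prop:sets}, and put
\[
\epsilon=\frac1{\ln t},\quad u=\lceil\log_28t\rceil,\quad c'=\lceil\epsilon^{-1}\ln(t^4Z)\rceil,\quad c=\lceil(\ln t)^{C_0}\rceil,\quad N=c^{c'},\quad k_0=sN.
\]
Several quantities below, such as $c'$, $\log N$ and $\log k_0$, are at most $(\log t)^{O(1)}\log c$ with an exponent independent of $C_0$. We call them {\em negligible}. Fix the constant $C_0$ so large that each of them is at most $\epsilon c$.

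\step{Points and lines.}
Consider the incidence graph of the points and the axis-parallel lines of the grid $([c]^{c'})^f$. By Claim 2(a), it has a finite cover $Y_0$ of girth greater than $2t$. Let $Y=\widehat{Y_0}$; we still call its vertices points and lines. Every point $y$ lies on one line of each direction $i\in[f]$, and inherits coordinates $h_1(y),\dots,h_f(y)\in[c]^{c'}$. On the $N$ points of a line of direction $i$, the coordinate $h_i$ takes every value once and the other coordinates are constant.

Apply Claim 1 to the intersection graph of the lines of $Y_0$, obtaining sets $\sigma(\ell)$. Column $j$ of the location of a point of $Y$ encodes its signature and the entries of its chain on the incidences of all lines $\ell$ with $j\in\sigma(\ell)$. Also apply Claim 1 to the complete graph on $[c]^{c'}$, obtaining sets $\sigma'(h)$. All these sets have negligible size.

A {\em lifted set} is a product $S\times\ell$, where $S$ is a set of some class $i$ and $\ell$ is a line of $Y$ of direction $i$. It has $k_0$ members. For $j\in[c]$, let the {\em wall} $W_{i,j}$ consist of the incidences in $Y_0$ between a line of direction $i$ and a point $y$ such that $j$ does not occur in $h_i(y)$. The $j$th {\em tag} of $S\times\ell$ is the triple
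\[
(S,\ j,\ \mbox{the chain of $\ell$ restricted to }W_{i,j}).
\]
We will choose a map $\phi$ from tags to $[M]$, where $M=\lceil6ct/\epsilon\rceil$.

\step{The rows.}
The table $T_0$ has a row $(v,y)$ for each $v\in U$ and each point $y$ of $Y$. Let $n$ be the number of rows. Each row consists of four blocks.
\begin{enumerate}
\item The location of $v$, repeated $u$ times.
\item The location of $y$, repeated $u$ times.
\item A block of $2t$ columns. For every class $i$ in which no set contains $v$, put special symbols in the columns $\sigma'(h_i(y))$.
\item A block of $M$ columns. For every set $S\ni v$, let $i$ be its class and $\ell$ the line of direction $i$ through $y$. For each $j$ occurring in $h_i(y)$, put a special symbol in the column to which $\phi$ sends the $j$th tag of $S\times\ell$.
\end{enumerate}
All other entries of blocks 3 and 4 are $0$. There are $m_0=t\cdot{\rm polylog}$ columns, and every row contains a special symbol.

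\claim{7}
For every $\phi$, a lifted set has at most $(1+\epsilon)c$ bad columns.
\proof
Let $S\times\ell$ have direction $i$. Blocks 1 and 2 contribute negligibly many bad columns. So does block 3, because class $i$ puts nothing there and $h_{i'}$ is constant on $\ell$ for $i'\ne i$.

In block 4, the set $S$ contributes at most $c$ columns. Consider a set $S'$ of class $i'\ne i$ that meets $S$, and an index $j$ that occurs in the constant value of $h_{i'}$. Neither the incidences of $\ell$, nor the incidences of its points with their lines of direction $i'$, lie above $W_{i',j}$. So all those lines give the same $j$th tag with $S'$. Thus each of the polylog many sets $S'$ contributes at most $c'$ columns, and the total is negligible.
\qed

\step{Choosing $\phi$.}
A {\em frame} is a pair of patterns with at most $t$ stars in total. The first is for the locations of elements, and the second is for the locations of points and matches at least one point. The lines $\ell$ of $Y_0$ with all of $\sigma(\ell)$ starred form components of fewer than $t$ lines, so their incidences form a forest. By Claim 2(b), the matched points are exactly the points of one tree of $Y$ above this forest. This tree is either a single point, or consists of fewer than $t$ lines together with all their points.

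We say that $S\times\ell$ is {\em in the frame} if $S$ contains a matched element and $\ell$ is in this tree. At most $tZ$ lifted sets are in a frame.

\claim{8}
Any $\tau$ lifted sets in a frame have at least $(1-\epsilon)c\tau$ distinct tags.
\proof
Root the tree at a point. For $S\times\ell$ of direction $i$, let $y$ be the parent of $\ell$, and keep only the tags whose index $j$ does not occur in $h_i(y)$. At least $c-c'$ tags are kept.

Two kept tags can coincide only if they have the same $S$ and $j$ and come from two lines $\ell\ne\ell'$. The tree path between these lines uses the parent incidence of one of them, and this incidence lies above $W_{i,j}$. The path projects to a simple path of $Y_0$. Hence the chains of $\ell$ and $\ell'$ differ on $W_{i,j}$, and the two tags differ.
\qed

For $1\le\tau\le t$, a collection of $\tau$ lifted sets in a frame with $a$ stars is {\em crowded} if $\phi$ maps its tags to at most $(1-2\epsilon)c\tau-ua$ columns. A lifted set is {\em spoiled} if it belongs to a crowded collection.

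\claim{9}
We can find in polynomial time a map $\phi$ for which at most $n/t$ rows lie in spoiled sets.
\proof
Choose the values of $\phi$ uniformly and independently. By Claim 8, in a crowded collection at least $\nu=\lceil\epsilon c\tau+ua\rceil$ of the distinct tags repeat the column of an earlier tag. This has probability at most
\[
\binom{c\tau}{\nu}\Big(\frac{ct}{M}\Big)^{\nu}\le\Big(\frac e6\Big)^{\nu}\le2^{-\epsilon c\tau}(8t)^{-a}.
\]
A given lifted set $S\times\ell$ is in at most $f(4t)^a$ frames with $a$ stars, since such a frame is determined by the positions of its stars and one location in $S$. So it is spoiled with probability at most
\[
\sum_{a\ge0}\sum_{\tau\ge1}f\,2^{-a}\big(tZ\,2^{-\epsilon c}\big)^\tau\le\frac1{ft},
\]
because $\log_2(4f^2t^2Z)$ is negligible. There are at most $fn/k_0$ lifted sets, which gives the bound in expectation. Our estimate is a sum over polynomially many events, each depending on constantly many values of $\phi$. So the method of conditional expectations finds $\phi$.
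\qed

Fix this $\phi$, and put
\[
\theta=\frac{c^3}{t},\qquad L=\ln\frac1{45g\theta}=\ln t-O(\ln\ln t),\qquad W=(1-3\epsilon)\,\frac{cLn}{k_0}.
\]

\claim{10}
Every family ${\cal F}$ of cheap patterns without special symbols, with $\|{\cal F}\|\le W$, leaves at least $2\theta n$ rows of $T_0$ unmatched.
\proof
We may assume that each $p\in{\cal F}$ matches a row; then $|p|\ge1$. Obtain a frame from blocks 1 and 2 of $p$, starring a column when all its $u$ copies are starred. Let $a$ be the number of stars of this frame. Call a lifted set in the frame {\em heavy} if at least $(1-\epsilon)c$ of its tags are mapped to columns starred in $p$.

If there are $\tau\le t$ unspoiled heavy sets, they do not form a crowded collection, so
\[
|p|\ \ge\ ua+\big((1-2\epsilon)c\tau-ua\big)-\epsilon c\tau\ =\ (1-3\epsilon)c\tau .
\]
Since $|p|\le t$, the value $\tau=t$ is impossible. Therefore $p$ has at most $|p|/((1-3\epsilon)c)$ unspoiled heavy sets.

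Next we count the rows $(v,y)$ matched by $p$ that lie in no heavy set. There are at most $Zs$ choices for $v$. Fix $v$ and a line $\ell$ of the tree, of direction $i$.
\begin{itemize}
\item If no set of class $i$ contains $v$, then all of $\sigma'(h_i(y))$ must be starred. This holds for fewer than $t\le N/(t^3Z)$ points $y$ of $\ell$.
\item If $v\in S$ with $S$ of class $i$, and $S\times\ell$ is not heavy, then all entries of $h_i(y)$ lie in a set of at most $(1-\epsilon)c$ indices. This holds for at most $(1-\epsilon)^{c'}N\le N/(t^3Z)$ points of $\ell$.
\end{itemize}
So $p$ matches at most $k_0/t^2$ such rows. This bound also holds when the tree is a single point. Over all of ${\cal F}$, there are at most $Wk_0/t^2\le n/t$ such rows.

Finally, collect the unspoiled heavy sets of all the patterns; there are at most $Ln/k_0$ of them. For a uniform point $y$, select $S$ whenever some collected $S\times\ell$ has $y\in\ell$. Each line contains $N$ of the $n/|U|$ points, so the expected number of selected sets is at most $L|U|/s$. In the no case of Proposition~\ref{prop:sets}, which this claim concerns, the collected sets therefore miss at least $ne^{-L}/(15g)=3\theta n$ rows. Subtracting the rows just counted and the rows of spoiled sets leaves at least $3\theta n-2n/t\ge2\theta n$.
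\qed

\subsection{Proof of Theorem~\ref{thm:hard}}
Choose $t$ as large as possible subject to $t\le k$ and $m_0\le m$. Then $\ln t=\ln q-O(\ln\ln q)$. Pad $T_0$ with constant columns, which play no role. We may assume that $n$ is large compared with all our constants. Whenever we copy a row, the copy receives fresh special symbols.

We construct a table $T$ with a nominal number of rows $n'$, where $kn/k_0\le n'\le(1+\epsilon)kn/k_0$, such that:
\begin{enumerate}
\item[(a)] in the yes case, $\OPT\le(1+O(\epsilon))cn'$;
\item[(b)] in the no case, every family as in Claim 10 leaves at least $\theta n'$ rows of $T$ unmatched.
\end{enumerate}
This suffices. Suppose that in the no case a solution costs at most $(1-5\epsilon)cLn'$. Its clusters have at least $k$ rows each, so its patterns have at most $W$ stars in total. By (b), at least $\theta n'$ rows lie in clusters with more than $t$ stars. These rows alone cost more than $c^3n'>cLn'$, a contradiction. The gap is thus $(1-O(\epsilon))L=\ln q-O(\ln\ln q)$.

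\step{Case $k\ge k_0/\epsilon$.}
Since $k_0\le\exp({\rm polylog})$, this case includes all $k\ge\exp((\ln m)^C)$. Take $w=\lceil k/k_0\rceil$ copies of every row, and let $n'=wn$. Claim 10 gives (b).

For (a), lift the disjoint sets of the yes case along all lines of their respective directions. The resulting lifted sets are disjoint, and each gives a cluster of $wk_0\ge k$ rows, to which Claim 7 applies. At most $n'/t^2$ rows are left over. Put them into one cluster, merged with another cluster if it is too small. This adds at most $m_0(n'/t^2+wk_0)\le\epsilon cn'$ to the cost.

\step{Case $k<k_0/\epsilon$.}
Take $w=\lceil2k/k_0\rceil$ copies of every row, and keep each copy independently with probability $(1+\epsilon)k/(wk_0)$. Let $n'=(1+\epsilon)kn/k_0$ be the expected number of rows kept.

In the yes case, each of the lifted sets used above keeps fewer than $k$ rows with probability at most $e^{-\epsilon^2k/4}\le t^{-2}$. If this happens, we treat its rows as left over. By the Markov and Chernoff inequalities, with probability at least $0.9$ there are at most $(1+\epsilon)n'$ rows in all and $O(n'/t^2)$ rows left over. This gives (a).

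In the no case, we need only consider patterns that match a row, and at most $nm_0^a$ of them have $a$ stars. With $\xi=1/(2m_0k_0)$, the number of families with at most $W$ stars is at most
\[
\xi^{-W}\prod_p\big(1+\xi^{|p|}\big)\le\xi^{-W}e^{n/k_0}\le e^{2c^2n/k_0},
\]
since $\ln(1/\xi)$ is negligible and $\epsilon L\le1$. By Claim 10, each family leaves at least $2\theta n'$ rows of $T$ unmatched in expectation. It leaves fewer than $\theta n'$ with probability at most $e^{-\theta n'/4}\le e^{-c^3n/(4k_0)}$, where we used $k\ge t$. A union bound shows that (b) holds with high probability.
\qed

\section{A Matching Algorithm when $m$ is a Constant}

\begin{theorem}
\label{thm:alg}
Let $q=\min(m,k)\ge2$, where $k$ may be part of the input. There is a deterministic algorithm with ratio $\ln q+O((\ln q)^{2/3})$ and running time $2^{O(m\log m)}n^{O(1)}$.
\end{theorem}
\proof
We only use patterns that match at least $k$ rows; there are at most $n2^m$ of them. A pattern is {\em large} if it matches at least $2k$ rows. Two patterns {\em meet} if they match a common row. In that case they agree wherever neither has a star.

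We first show how to turn a cover into a partition. Let $\calH$ and $\calL$ be families of patterns, such that each $p\in\calL$ meets a designated large pattern of $\calH$, called its {\em anchor}. Suppose that each row $v$ is assigned to a matching pattern $p$ in one of the two families. Its {\em bill} $b(v)$ is $|p|$, plus the number of stars of the anchor if $p\in\calL$.

\claim{11}
A solution of cost at most $k\|\calL\|+13k\|\calH\|+\sum_vb(v)$ can be found in polynomial time.
\proof
For each $h\in\calH$, choose $k$ matching rows as {\em witnesses}, or $2k$ if $h$ is large. Pick one witness as its representative. Process $\calH$ in nondecreasing order of $|h|$, and reassign each witness to the first pattern that chose it. The bills grow by at most $2k\|\calH\|$.

During this process, build a forest on $\calH$. Among the existing trees that share a witness with $h$, take two if possible, and otherwise all. In each tree taken, link $h$ to a pattern with which it shares a witness. By induction, every tree is assigned at least $k$ witnesses, and at least $2k$ if it contains a large pattern. Indeed, either the tree of $h$ holds all witnesses of $h$, or two trees have just been joined.

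Let the length of a link be the Hamming distance between the two representatives. A link made for $h$ has length at most $2|h|$. Doubling the trees gives a cyclic tour of the representatives of each tree, with total length at most $8\|\calH\|$.

Consider a tree, and the $n_1$ rows assigned to its patterns or to patterns anchored in it. Set aside, as one cluster, $k+(n_1\bmod k)$ of the rows assigned to patterns of the tree itself. There are enough such rows, because a tree without a large pattern anchors nothing. Every bad column of this cluster is starred in some pattern of the tree. So these clusters cost at most $2k\|\calH\|$ in total.

Arrange the remaining rows cyclically along the tour. The rows assigned to $h$ or to patterns anchored at $h$ form a run, and inside it the rows of each $p\in\calL$ form a run. Cut this sequence into clusters of exactly $k$ rows, at a uniformly random offset. A bad column of such a cluster is either starred in a pattern whose run it meets, or changes along its portion of the tour. These portions are disjoint, so the tours contribute at most $8k\|\calH\|$. A run of $d$ rows meets at most $1+d/k$ clusters in expectation, so the runs contribute at most $k\|\calL\|+k\|\calH\|$ plus the bills. Take the best offset for each tree.
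\qed

\step{Splitting the table.}
If $\OPT<k\,a(T)$, some bad column is suppressed nowhere in an optimal solution. That solution then splits according to the values in this column. We therefore recurse on every feasible split by a bad column, also run the procedure below, and return the best result. The recursion has depth and branching at most $m$. It remains to analyze the procedure when $k\,a(T)\le\OPT$.

\step{The linear program.}
A pattern $p$ is {\em expandable} if adding stars turns it into a large pattern $\hat p$ with $|\hat p|\le3|p|$, and {\em isolated} otherwise.

Meeting is an equivalence relation on isolated patterns. To see this, suppose that $p_1$ and $p_2$ both meet $p_3$. Starring every column that is starred in one of the three gives a single pattern, with at most three times as many stars as the one with the most. This pattern is not large, so $p_1$ and $p_2$ must share a row. For the same reason, a solution publishes at most one pattern from each equivalence class.

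Hence the following program has value $\Phi\le\OPT$. The variable $x_{p,v}$ exists when $p$ matches the row $v$.
\begin{align*}
\min\ \Phi\quad\mbox{subject to:}\quad
&k\sum_p|p|\,y_p\le\Phi,\qquad\sum_{p,v}|p|\,x_{p,v}\le\Phi,\qquad0\le x_{p,v}\le y_p,\\
&\sum_px_{p,v}=1\ \mbox{ for each row $v$},\qquad\sum_{p\in{\cal K}}y_p\le1\ \mbox{ for each class ${\cal K}$}.
\end{align*}
Write $\mu(v)=\sum_p|p|\,x_{p,v}$. Let $\lambda=\max(8,\ln q)$ and $\delta=\lambda^{-1/3}\le1/2$.

\step{Rows handled directly.}
A row with at least $k$ identical copies, counting itself, is assigned to its starless pattern, which joins $\calH$. Every other row has $\mu(v)\ge1$.

Call a remaining row {\em local} if more than $\delta$ of its $x$-mass lies on isolated patterns. These patterns all belong to one class ${\cal K}$. For a class with a local row, let $w=\sum_{p\in{\cal K}}|p|\,y_p$. Take a pattern of ${\cal K}$ with the fewest stars, and also star each column that is starred by patterns of ${\cal K}$ of total $y$-mass at least $\delta$. The result has at most $2w/\delta$ stars. It matches every local row of ${\cal K}$, because each of its unstarred columns is also unstarred in some pattern of ${\cal K}$ matching that row.

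Add this pattern to $\calH$ and assign the local rows of ${\cal K}$ to it. Isolated patterns are not large and ${\cal K}$ has $y$-mass at most $1$, so there are at most $2k/\delta$ such rows. Over all classes, we add at most $2\Phi/\delta$ to $k\|\calH\|$ and at most $4\Phi/\delta^2$ to the bills.

\step{Rounding.}
Each of the other rows, which we call {\em ordinary}, has $x$-mass at least $1-\delta$ on expandable patterns. As is usual in facility location~\cite{CS}, split these patterns into copies so that $x_{p,v}\in\{0,y_p\}$. Say that $v$ {\em uses} $p$ if $x_{p,v}>0$. Keep only the expandable patterns used by an ordinary row, and let $v_p$ be an ordinary user of $p$ with the least $\mu$.

Draw independent samples ${\cal S}_1$ and ${\cal S}_2$ by running, for each pattern, a Poisson clock of rate $y_p$. The first sample runs for time $2\ln\lambda$ and the second for time $\lambda/(1-\delta)$, and a pattern is sampled if its clock rings. An ordinary row $v$ uses no pattern of ${\cal S}_1$ with probability at most $1/\lambda$, and none of ${\cal S}_2$ with probability at most $1/q$. Among the patterns that $v$ uses, the first to ring is $p$ with probability at most $2x_{p,v}$. So in either sample, the least number of stars of a sampled pattern used by $v$ (zero if there is none) has expectation at most $2\mu(v)$. Proceed as follows.
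\begin{enumerate}
\item For each $p\in{\cal S}_1$, add $\hat p$ to $\calH$. This adds at most $6\Phi\ln\lambda$ to $k\|\calH\|$ in expectation.
\item Consider $p\in{\cal S}_2$. If $v_p$ uses a pattern of ${\cal S}_1$, let $p'$ be one with the fewest stars, and add $p$ to $\calL$ with anchor $\hat p'$. Otherwise add $p$ to $\calH$. In expectation, $k\|\calL\|\le\lambda\Phi/(1-\delta)$, and $k\|\calH\|$ grows by at most $2\Phi$.
\item Assign each ordinary row $v$ to a pattern $p\in{\cal S}_2$ that it uses, with the fewest stars, if there is one. The samples are independent and $\mu(v_p)\le\mu(v)$, so its expected bill is at most $2\mu(v)+6\mu(v)$.
\item Consider the rows still unassigned. If $k\le m$, assign each such $v$ to a matching pattern with the fewest stars, which is at most $\mu(v)$, and add it to $\calH$. If $m<k$, add to $\calH$ the pattern with $a(T)$ stars that matches the whole table, and assign them all to it. In both cases, $k\|\calH\|$ and the total bill each grow by at most $\OPT$ in expectation.
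\end{enumerate}
By Claim 11, the expected cost is at most
\[
\Big(\frac{\lambda}{1-\delta}+O(\delta^{-2}+\ln\lambda)\Big)\OPT=\big(\lambda+O(\lambda^{2/3})\big)\OPT .
\]
With ties broken in a fixed way, the bound of Claim 11 is at most a weighted sum of $(n2^m)^{O(1)}$ indicators, whose expectations we have just estimated. Each indicator is a conjunction of outcomes of independent coins. So the method of conditional expectations makes the algorithm deterministic.
\qed

\section{Open Problems}
When $k$ is small compared with $\exp((\ln m)^C)$, our reduction samples rows at random in its last step. A deterministic replacement would give the whole threshold under ${\rm P}\ne{\rm NP}$. The second order term lies between $-O(\ln\ln q)$ and $O((\ln q)^{2/3})$, and we do not know its true order. Finally, our methods need large constants, and the best achievable ratio for tables with three columns remains unknown.

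\end{document}
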